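# Counting Markov Equivalence Classes with Logical Constraints on Their Members

Claude

*Autonomous unpublished manuscript*

## Abstract

Background knowledge about a causal directed acyclic graph (DAG) can single out one member of a large Markov equivalence class (MEC). We ask how many DAGs on $n$ nodes are identified in this way by a sentence of two-variable logic with counting (C²), and how many MECs have at least one member satisfying the sentence. For DAGs with colored nodes, we settle the complexity of both counts for every bound $r\ge2$ on the quantifier rank and every bound $d\ge1$ on the indegree. They can be computed in polynomial time if $d=1$, or if $r=2$ and $d$ is finite. In every other case they are $\#P_1$-hard for some fixed sentence. In contrast, for finite $d$ and any rank, every fixed moment of the number of satisfying members of a class can be computed in polynomial time.

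## 1 Introduction

We determine when the DAGs identified by a logical constraint can be counted in polynomial time. Conditional independences reveal a causal DAG only up to its MEC. Without further knowledge, the identifiable DAGs are therefore the *essential* ones, whose class has size one. Bizzaro, Serafini and Malhotra (2024) showed that the essential DAGs of bounded indegree satisfying a C² sentence $\Phi$ can be counted in polynomial time.

An investigator who knows $\Phi$ can identify more than these DAGs. She discards the members of the observed class that violate $\Phi$, and succeeds if exactly one is left. The difference can be large. If $\Phi$ says that every node has at most one child, an exponentially small fraction of its models are essential, while about 81% are identified (Section 6).

This suggests two counting problems. A class is *compatible* with $\Phi$ if at least one member satisfies $\Phi$, and *identified* by $\Phi$ if exactly one does. Neither count is an ordinary model count, because each quantifies over the members of a class. We show that their complexity depends on the indegree and on the quantifier rank of $\Phi$, that is, the nesting depth of its quantifiers. For DAGs with colored nodes the answer is as follows. (Sentences of rank one cannot speak about edges.)

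| | rank 2 | rank $\ge3$ |
|---|---|---|
| indegree at most 1 | polynomial | polynomial |
| indegree at most $d$, $\,2\le d<\infty$ | polynomial | $\#P_1$-hard |
| unbounded indegree | $\#P_1$-hard | $\#P_1$-hard |

Rank two covers rules such as "every red node has a blue parent and at most three green children". Our algorithm for it also allows weights and further binary predicates, and counts the classes with exactly $s$ satisfying members for any fixed $s$. The hardness results use neither weights nor further binary predicates.

Section 2 reviews earlier work and Section 3 collects the results we use. Section 4 gives the algorithms and Section 5 the lower bounds. Section 6 works out the example above, and Section 7 concludes.

## 2 Related Work

Verma and Pearl (1990) and Andersson, Madigan and Perlman (1997) characterized MECs graphically. Steinsky (2003) counted essential DAGs by inclusion–exclusion. Counting essential graphs through their chordal components goes back to Gillispie (2006) and Steinsky (2013), and our Propositions 2 and 4 adapt that approach. Meek (1995) and Brouillard et al. (2022) show how background knowledge shrinks a class. Wienöbst, Bannach and Liśkiewicz (2023) study counting the remaining members, and Zhang (2026) studies which degree attributes are constant on a class. In these last four works the class is given, whereas we count classes.

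Weighted model counting is polynomial for C² (Kuželka 2021), also with an acyclicity axiom (Malhotra, Bizzaro and Serafini 2023). The closest work is that of Bizzaro, Serafini and Malhotra (2024). It treats classes of size one, where being compatible and being identified coincide and the rank plays no role. Chordal graphs were counted by Hébert-Johnson, Lokshtanov and Vigoda (2023) and, through rooting at cliques, by Castellví et al. (2024). Zou et al. (2026) count graphs of bounded treewidth with a monadic second-order (MSO) property. Our Proposition 3 is an easier, chordal relative of their theorem that also records cliques, and the case $d=1$ is essentially covered by their work. DAGs of indegree two, however, have unbounded treewidth.

Model counting is $\#P_1$-hard with three variables (Beame et al. 2015), and with two variables and two linear orders (Kuang et al. 2025). Since all linear orders on a set are Markov equivalent, the latter result points to hardness for unbounded indegree when further binary predicates are available. Like Kuang et al., we reduce from tilings. Ours are periodic, in the spirit of Jeandel and Vanier (2015).

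## 3 Background

### 3.1 Notation and Chordal Graphs

We write $[n]=\{1,\dots,n\}$. Structures on $[n]$ are counted individually, not up to isomorphism. To *cap* a number at $q$ is to replace it by its minimum with $q$. When nodes carry labels from $[u]$, the *label vector* $\mathbf t$ of a set of nodes lists how many have each label, and $|\mathbf t|=\sum_i t_i$.

A graph is *chordal* if it has no induced cycle of length at least four. Gluing two chordal graphs along a clique gives a chordal graph. A chordal graph $H$ has a proper coloring with $\kappa(H)$ colors, where $\kappa(H)$ is the size of its largest clique.

### 3.2 Markov Equivalence and Essential Graphs

An *immorality* is an induced subgraph $a\to b\leftarrow c$. Two DAGs are Markov equivalent exactly when their skeletons and immoralities agree (Verma and Pearl 1990). The *essential graph* of a class keeps the arrows common to all members and leaves the other edges undirected. Its *chain components* are the connected components of its undirected part. An orientation of an undirected graph is *moral* if it is acyclic and has no immorality.

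**Theorem 1** (Andersson, Madigan and Perlman 1997; for the last sentence see also He, Jia and Yu 2015). *A partially directed graph is an essential graph if and only if:*

1. *it has no partially directed cycle;*
2. *its chain components are chordal;*
3. *it has no induced subgraph $a\to b-c$;*
4. *every arrow $a\to b$ is strongly protected, meaning that one of the following holds:*
   - *(a) some $c\to a$ is not adjacent to $b$;*
   - *(b) some $c\to b$ with $c\ne a$ is not adjacent to $a$;*
   - *(c) $a\to c\to b$ for some $c$;*
   - *(d) $a-c\to b$ and $a-c'\to b$ for two nonadjacent nodes $c\neq c'$.*

*The members of the class are obtained by choosing a moral orientation of each chain component independently.*

### 3.3 Logic

A vocabulary is a finite set of unary and binary predicates containing a binary predicate $R$, which represents the DAG. If $R$ is the only binary predicate, we speak of *colored DAGs*. The logic C² has two variables, equality, and the quantifiers $\exists^{\ge k}$, from which $\forall$, $\exists^{=k}$ and $\exists^{\le k}$ are defined. Each quantifier adds one to the rank, whatever its threshold $k$.

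The *1-type* of a node lists the truth values of the atoms involving that node alone. The *2-table* of an ordered pair of distinct nodes lists those of the atoms involving both.

**Definition 1** (View). Fix $q\ge1$. For a node $a$, let $N_{a,j,l}$ be the number of nodes $b\ne a$ of 1-type $j$ such that $(a,b)$ has 2-table $l$. The *view* of $a$ consists of its 1-type and all the numbers $N_{a,j,l}$ capped at $q$. The *histogram* of a set of nodes gives the number of its nodes with each view, capped at $q$.

The following observations are standard.

**Proposition 1.** *The truth of a C² sentence of rank two with thresholds at most $q$ depends only on the histogram of the domain. Every C² sentence can be brought to rank two by adding unary predicates, in such a way that each model has exactly one expansion.*

*Proof.* For quantifier-free $\psi$, the view of $a$ decides $\exists^{\ge k}y\,\psi(a,y)$. The histogram then decides the outer quantifiers. For the second claim, repeatedly replace an innermost subformula $\exists^{\ge k}y\,\psi(x,y)$ by a new atom $A(x)$, and conjoin $\forall x\,(A(x)\leftrightarrow\exists^{\ge k}y\,\psi(x,y))$. ∎

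The *$\rho$-type* of a structure with constants is the set of MSO sentences of rank at most $\rho$ that it satisfies. For a fixed vocabulary and number of constants there are finitely many $\rho$-types.

We use the *composition theorem* (see Courcelle and Engelfriet 2012). Suppose that two structures overlap only in elements named by constants in both, and agree on the overlap. Then the $\rho$-type of their union, with any of the constants retained, is determined by their two $\rho$-types and the pattern of shared constants.

### 3.4 Weights and Complexity

Each predicate has two fixed rational weights, one for its true ground atoms and one for its false ones. The weight of an interpretation is the product over all ground atoms. It factors into weights of 1-types and of 2-tables.

The only input is $n$, in unary. The class $\#P_1$ consists of the functions in $\#P$ with unary input (Valiant 1979), and hardness refers to polynomial-time Turing reductions. There is a linear-time nondeterministic machine with unary input whose number of accepting runs is $\#P_1$-hard to compute (Beame et al. 2015).

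## 4 Counting with Constraints on the Members

**Definition 2.** Let $d\in\{1,2,\dots,\infty\}$, and consider the interpretations on $[n]$ in which $R$ is a DAG with indegrees at most $d$. Two of them belong to the same *class* if their DAGs are Markov equivalent and they agree on every other predicate. All members of a class $\mathcal C$ have the same weight $w(\mathcal C)$. Let $s_\Phi(\mathcal C)$ be the number of members that satisfy $\Phi$, and put
$$
\mathrm{comp}_d(\Phi,n)=\sum_{s_\Phi(\mathcal C)\ge1}w(\mathcal C),\qquad
\mathrm{ident}_d(\Phi,n)=\sum_{s_\Phi(\mathcal C)=1}w(\mathcal C).
$$

**Example 1.** Let $\Phi=\forall x\,\exists^{\le1}y\,R(x,y)$. The class of $1\to2\to3\leftarrow4$ has one other member, $1\leftarrow2\to3\leftarrow4$, which violates $\Phi$. So the first DAG is identified by $\Phi$, although it is not essential.

For the rest of this section $d$ is finite. The idea is that a sentence of rank two sees the orientation of each chain component only through the histogram of that component. We therefore count essential graphs according to the MSO types of their components. First we restate Theorem 1 in a form suited to counting.

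**Proposition 2.** *Conditions 1 and 3 of Theorem 1 hold if and only if the chain components can be ordered so that all arrows go from earlier to later components, and all nodes of each component $C$ receive arrows from the same set $\mathrm{pa}(C)$.*

*Assume conditions 1–3, and call a set* forbidden *if it equals $\mathrm{pa}(C)\cup Q$ for a component $C$ and a nonempty clique $Q$ of $C$. Then:*

1. *the graph is essential if and only if no set $\mathrm{pa}(C)$ is forbidden;*
2. *distinct pairs $(C,Q)$ give distinct forbidden sets;*
3. *if the graph is essential, the largest indegree in each member is $\max_C\,(|\mathrm{pa}(C)|+\kappa(C)-1)$.*

*Proof.* Condition 1 is equivalent to the existence of the ordering. Given condition 1, if $a\to b-c$ and $a$ is adjacent to $c$, then $a\to c$. Hence condition 3 says that the two ends of an undirected edge receive the same arrows.

(1) Suppose $\mathrm{pa}(C)=\mathrm{pa}(C')\cup Q$ with $Q$ a nonempty clique of $C'$, and take $a\in Q$ and $b\in C$. Every parent of $a$ is a parent of $b$, so (a) fails. Every other parent $c$ of $b$ satisfies $c\to a$ or $c-a$, so (b) and (c) fail. Since $Q$ is a clique, (d) fails too.

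Conversely, suppose that $a\to b$ is not strongly protected, with $a\in C'$ and $b\in C$. As (b) and (c) fail, every other parent $c$ of $b$ lies in $\mathrm{pa}(C')$ or satisfies $c-a$. As (d) fails, $Q=\mathrm{pa}(C)\cap C'$ is a clique. As (a) fails, each node of $\mathrm{pa}(C')$ is adjacent to $b$, and by the ordering it is a parent of $b$. Thus $\mathrm{pa}(C)=\mathrm{pa}(C')\cup Q$.

(2) The last component meeting $\mathrm{pa}(C)\cup Q$ is $C$, and the intersection is $Q$.

(3) In a moral orientation of $C$, a node and its parents form a clique. The last node of a largest clique has $\kappa(C)-1$ parents in $C$. ∎

By part 3, an indegree bound holds for all members of an MEC or for none.

In the next two propositions, nodes carry labels from a fixed set $[u]$ and undirected edges carry 2-tables. We regard these labels and tables as predicates available to MSO. The *kind* of an edge consists of its 2-table and the labels of its ends. Fix $\rho$ large enough to express that the graph remains connected after the constants are deleted.

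**Definition 3** (Piece). A *piece* is a labeled chordal graph $H$ with $\kappa(H)\le d+1$, together with an ordered, possibly empty clique $K$ of constants, its *boundary*. The other nodes are $1,\dots,m$ and form its *interior*. The *signature* of a piece records:

- its $\rho$-type;
- its number of edges of each kind, and of nonempty cliques with each label vector;
- for each $S\subseteq K$, the number $\nu_S$ of interior nodes whose set of neighbors in $K$ is exactly $S$.

We write $|\sigma|=m$ for the size of the interior of a piece with signature $\sigma$.

**Proposition 3.** *The numbers $F(\sigma)$ of pieces with signature $\sigma$, for all $|\sigma|\le n$, can be computed in time polynomial in $n$.*

*Proof.* A signature has a bounded number of polynomially bounded entries, so there are polynomially many signatures. Each one determines the labeled clique $K$ and whether the interior is connected. We use induction on $m=|\sigma|$. The case $m=0$ is a finite table.

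Suppose that the interior is disconnected. Split off the component of the interior that contains node 1. This writes the piece uniquely as the union of two pieces with boundary $K$, the first with connected interior. The signature $\sigma_1\oplus\sigma_2$ of the union depends only on the two signatures: the types compose, and the counts add once the edges and cliques of $K$ are subtracted from one side. Therefore
$$
F(\sigma)=\sum_{\sigma_1\oplus\sigma_2=\sigma}\binom{m-1}{|\sigma_1|-1}F(\sigma_1)F(\sigma_2),\tag{1}
$$
where $\sigma_1$ has connected interior and $|\sigma_1|,|\sigma_2|\ge1$.

Suppose now that the interior is connected. Let $S$ be the set of boundary nodes with an interior neighbor, which can be read from $\sigma$. We recall why some interior node is adjacent to all of $S$. Take an interior node $v_0$ with the most neighbors in $S$, and suppose it misses $a\in S$. Let $v_0,\dots,v_k$ be a shortest interior path to a neighbor of $a$. If a neighbor $b\in S$ of $v_0$ missed $v_k$, its last neighbor $v_i$ on the path would give an induced cycle $b,v_i,\dots,v_k,a$ of length at least four. So $v_k$ has more neighbors in $S$ than $v_0$, a contradiction.

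Hence $F(\sigma)=0$ unless $\nu_S\ge1$. Choose one of the $\nu_S$ interior nodes $v$ adjacent to all of $S$. Delete $K\setminus S$, append $v$ to the boundary, and renumber the interior in order. The result is a piece $H'$ with $m-1$ interior nodes.

Given the original number of $v$, we recover $H$ by gluing $K$ to $H'$ along $S$ and returning $v$ to the interior. The resulting signature depends only on $K$, $S$ and the signature $\sigma'$ of $H'$. Indeed, the type is given by composition, the new edges and cliques are those of $K$ not contained in $S$, and for $S'\subseteq S$ we have
$$
\nu_{S'}(H)=\nu_{S'}(H')+\nu_{S'\cup\{v\}}(H')+[S'=S].
$$
Call this signature $\mathrm{ext}_{K,S}(\sigma')$. Counting the pairs $(H,v)$ gives
$$
F(\sigma)=\frac{m}{\nu_S}\sum_{\mathrm{ext}_{K,S}(\sigma')=\sigma}F(\sigma').\tag{2}
$$
Both recurrences have polynomially many terms, and all the numbers have polynomially many bits. ∎

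The *census* $\mathbf k$ of a labeled essential graph records:

- the number $k_i$ of nodes with each label $i$;
- the number of undirected edges of each kind, and of arrows with each ordered pair of labels;
- the number $f_{\mathbf t}$ of forbidden sets with each label vector $\mathbf t$;
- the number $c_\theta$ of chain components with each $\rho$-type $\theta$.

Write $n(\mathbf k)$ and $c(\mathbf k)$ for the total numbers of nodes and components. With indegree at most $d$, forbidden sets have at most $d+1$ elements, so there are polynomially many censuses.

**Proposition 4.** *The numbers $A(\mathbf k)$ of labeled essential graphs with census $\mathbf k$ and indegree at most $d$, for all $n(\mathbf k)\le n$, can be computed in time polynomial in $n$.*

*Proof.* A chain component is a connected piece with empty boundary. By Proposition 2(2), the census is a sum of contributions of the components. The contribution of $C$ is a vector $\Delta(\sigma,\mathbf t)$ that depends only on the signature $\sigma$ of $C$ and the label vector $\mathbf t$ of $\mathrm{pa}(C)$.

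Call a component *terminal* if no arrow leaves it. By Proposition 2(1), deleting terminal components leaves an essential graph. Conversely, fix an essential graph $G''$ with census $\mathbf k''$, and add new chordal components with parent sets inside $G''$. Every new forbidden set contains a new node, so it is not a parent set. The result is thus essential exactly when each new parent set avoids the forbidden sets of $G''$. The number of permitted parent sets with label vector $\mathbf t$ is
$$
g(\mathbf k'',\mathbf t)=\prod_{i\in[u]}\binom{k''_i}{t_i}-f''_{\mathbf t}.
$$

Let $B(\mathbf k',\mathbf k'')$ be the number of ways to add such components on a given set of $n(\mathbf k')$ new nodes, with total contribution $\mathbf k'$. Then $B(\mathbf 0,\mathbf k'')=1$, and $B$ vanishes on all other vectors $\mathbf k'$ without nodes and on those with a negative entry. Splitting off the component of the least new node gives
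$$
B(\mathbf k',\mathbf k'')=\sum_{\sigma,\mathbf t}\binom{n(\mathbf k')-1}{|\sigma|-1}F(\sigma)\,g(\mathbf k'',\mathbf t)\,B(\mathbf k'-\Delta(\sigma,\mathbf t),\mathbf k'').\tag{3}
$$
Here $\sigma$ ranges over the signatures of nonempty connected pieces with empty boundary, and $|\mathbf t|+\kappa(\sigma)\le d+1$. The clique number $\kappa(\sigma)$ is read from the clique counts.

A nonempty essential graph has a terminal component. So the sum of $(-1)^{|J|+1}$ over the nonempty sets $J$ of its terminal components is 1. Summing over all graphs, we obtain $A(\mathbf 0)=1$ and
$$
A(\mathbf k)=\sum_{\substack{\mathbf k'+\mathbf k''=\mathbf k\\ n(\mathbf k')\ge1}}(-1)^{c(\mathbf k')+1}\binom{n(\mathbf k)}{n(\mathbf k')}B(\mathbf k',\mathbf k'')\,A(\mathbf k'').\tag{4}
$$
Equations (3) and (4) fill tables of polynomial size. ∎

We now return to interpretations. A class is represented by its *essential interpretation*, in which $R$ is the essential graph and an undirected edge is a pair with both $R(a,b)$ and $R(b,a)$. We weigh such a pair as if only one of these two atoms were true, so that the essential interpretation has the weight of the class.

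Label each node of an essential interpretation with its view, and each undirected edge with its 2-table. The *profile* $\mathbf c$ gives the number of chain components of each $\rho$-type under this labeling.

**Proposition 5.** *For fixed $d$, $q$ and $\rho$, the total weight $W(\mathbf c,n)$ of the classes on $[n]$ with profile $\mathbf c$ can be computed in time polynomial in $n$.*

*Proof.* We let each node declare a view with its true 1-type, and cancel the false declarations. The method is a variant of Kuželka's (2021) elimination of counting quantifiers. With $z$ an indeterminate and $0^0=1$, put
$$
I_\delta(N)=z^{-\delta}\sum_{i=0}^{\delta}\frac{(-1)^{\delta-i}}{i!\,(\delta-i)!}\,(iz)^N\quad(0\le\delta<q),\qquad
I_q(N)=1-\sum_{\delta<q}I_\delta(N).
$$
For $\delta<q$, this is $z^{N-\delta}$ times the Stirling number of the second kind $S(N,\delta)$, which is 0 for $N<\delta$ and 1 for $N=\delta$. So every $I_\delta(N)$ is a polynomial in $z$ with constant term $[\min(q,N)=\delta]$.

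Give an essential interpretation with declared values $\delta_{a,j,l}$ its weight multiplied by
$$
\prod_{a,j,l}I_{\delta_{a,j,l}}(N_{a,j,l}).
$$
Sum over all interpretations and declarations whose profile, computed from the declared views, is $\mathbf c$. The sum is a polynomial $Z(z)$ with $Z(0)=W(\mathbf c,n)$.

Each $I_\delta(N)$ is a linear combination of the powers $\beta^N$ with $\beta\in\{1,0,z,\dots,(q-1)z\}$, and the coefficients do not depend on $N$. Expand the product, and let the label of a node $a$ consist of its declared view and its chosen base $\beta$ for each $(j,l)$. Distribute $\beta^{N_{a,j,l}}$ as one factor $\beta$ on each pair counted by $N_{a,j,l}$. Every term is now a product of node factors, which depend only on the label, and pair factors, which depend only on the two labels and the 2-table.

Fix the labeled essential graph. The 2-tables of the arrows and of the nonadjacent pairs can be summed out independently, leaving factors that depend only on the two labels. The resulting product is determined by the census. So is the profile, because forgetting part of the labels maps types to types. Hence $Z(z)$ is a sum of polynomially many terms, each $A(\mathbf k)$ times a product of $O(n^2)$ Laurent polynomials from a fixed finite list. It can be expanded in polynomial time. ∎

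It remains to read $s_\Phi$ from the profile. For this, MSO must be able to quantify over orientations.

**Proposition 6.** *Let $\mu$ be an MSO property of labeled directed graphs, and let $p\ge1$. On labeled chordal graphs $H$ with $\kappa(H)\le d+1$, the property "at least $p$ moral orientations satisfy $\mu$" is expressible in MSO.*

*Proof.* Existentially quantify a proper coloring with $d+1$ colors. For colors $i<j$, the subgraph $H_{ij}$ they induce is chordal and bipartite, hence a forest. In a moral orientation a node has at most one parent in $H_{ij}$, since two such parents would be nonadjacent. So each tree of $H_{ij}$ is directed away from a unique root.

A moral orientation is therefore encoded by a unique family of root sets $X_{ij}$. An edge $ab$ of $H_{ij}$ is directed $a\to b$ exactly when a path in $H_{ij}$ avoiding $b$ joins $a$ to $X_{ij}$. This condition, acyclicity and the absence of immoralities are expressible in MSO. It suffices to assert that there are $p$ distinct families encoding moral orientations that satisfy $\mu$. ∎

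**Theorem 2.** *Let $d$ be finite and $s\ge0$. Let $\Phi$ be a C² sentence of rank at most two or, if $d=1$, any C² sentence about colored DAGs. Then the total weight of the classes on $[n]$ with $s_\Phi=s$, and that of the classes with $s_\Phi>s$, can be computed in time polynomial in $n$.*

*Proof.* By Proposition 5, it suffices to choose $q$ and $\rho$ so that $\min(s+1,s_\Phi)$ can be computed from the profile in polynomial time.

Let $\Phi$ have rank two, and let $q$ bound its thresholds. Consider a node $a$ of a component $C$. In a member of the class, the count $N_{a,j,l}$ is zero if $l$ has $R$ in both directions. Otherwise it is the count in the essential interpretation, plus the number of undirected edges at $a$ that lead to 1-type $j$ and acquire the table $l$ when oriented. The view of $a$ in the member is thus determined by its label and the orientation of $C$, in a first-order definable way.

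Let $b_C(\pi)$ be the number of moral orientations that give $C$ the histogram $\pi$. There are finitely many histograms, so by Proposition 6 we can choose $\rho$ such that the $\rho$-type of $C$ determines all the numbers $\min(s+1,b_C(\pi))$. If the components are $C_1,\dots,C_m$, the number of members with histogram $\pi$ is
$$
\sum_{\pi_1+\dots+\pi_m=\pi}\ \prod_{i=1}^m b_{C_i}(\pi_i),\tag{5}
$$
where the addition of histograms is capped at $q$. Capping at $s+1$ is compatible with sums and products of natural numbers. So the capped values of (5) follow from the profile by $m$ convolutions of constant size. By Proposition 1, $s_\Phi$ is the sum of (5) over a fixed set of histograms.

Now let $d=1$. If some component had a parent, take the earliest such component $C$. Then $\mathrm{pa}(C)=\{a\}$ with $a$ in a component without parents, and this set is forbidden. So the essential interpretation is a colored undirected forest, and the members are its moral orientations. By Proposition 6, its $\rho$-type determines $\min(s+1,s_\Phi)$ for large $\rho$. That type follows from the profile by composition. ∎

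> **Algorithm 1.** Weight of the classes with $s$ members satisfying a sentence $\Phi$ of rank two.
>
> 1. Tabulate $F$ by (1) and (2).
> 2. Tabulate $B$ and $A$ by (3) and (4).
> 3. For each profile $\mathbf c$, compute $W(\mathbf c,n)$ as in Proposition 5.
> 4. Return the sum of $W(\mathbf c,n)$ over the profiles for which (5) gives $s_\Phi=s$.

Proposition 1 does not extend Theorem 2 to higher ranks, because the new unary predicates differ between members of one class. This causes no difficulty when a fixed number of members is recorded explicitly.

**Theorem 3.** *For finite $d$, every C² sentence $\Phi$ and every integer $k\ge1$, the sum $\sum_{\mathcal C}w(\mathcal C)\,s_\Phi(\mathcal C)^k$ over the classes on $[n]$ can be computed in time polynomial in $n$.*

*Proof.* Add binary predicates $R_1,\dots,R_k$ with unit weights. The sum is the total weight of the essential interpretations in which, for every $i$:

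1. $R_i$ agrees with $R$ outside the undirected edges;
2. $\Phi$ holds with $R_i$ in place of $R$;
3. $R_i$ is a moral orientation of each chain component.

Conditions 1 and 2 are in C². By Proposition 1, after adding unary predicates with unit weights they depend only on the histogram of the essential interpretation. Condition 3 is an MSO property of each component. For large $q$ and $\rho$, the profile decides all three, and Proposition 5 applies. ∎

## 5 Hardness of the Remaining Cases

All weights in this section are 1. In both reductions, the skeleton encodes two permutations, and the class has a member of a certain form exactly when the encoding contains an error.

**Definition 4.** A *tile system* consists of a finite set $T$ of tiles, relations $H_1,H_2\subseteq T^2$, a set of *corner* tiles, and a *parity* in $\mathbb Z_2^2$ for each tile. The parities of a pair in $H_i$ must differ by the unit vector $e_i$.

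A *configuration* on a finite set of *cells* assigns a tile to each cell and specifies permutations $h_1,h_2$ of the cells, such that the tiles of $x$ and $h_ix$ always form a pair in $H_i$. It is *flat* if $h_1h_2=h_2h_1$. Let $a_j(N)$ be the number of flat configurations on $[N]$ with exactly $j$ corners.

**Proposition 7.** *For some tile system, computing the pair $(a_0(N),a_1(N))$ is $\#P_1$-hard.*

*Proof.* Let $M$ be the machine of Section 3.4, with $\mathrm{acc}(k)$ accepting runs on input $1^k$. Build a one-tape machine that starts on a blank tape, guesses $k$, marks off a work zone, and simulates $M$ for its full time bound. It sweeps the whole zone equally often for each simulated step, and keeps sweeping if $M$ has already halted. All runs with guess $k$ then have the same length $\ell(k)$, and $\mathrm{acc}(k)$ of them accept. The function $\ell$ is strictly increasing, polynomially bounded and computable in polynomial time. By halving the speed, we make its values even.

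Apply the standard encoding of runs by tiles (Lewis and Papadimitriou 1998, Section 7.2), with an extra layer that draws the diagonal. This gives tiles, adjacency rules, and lists of the tiles allowed along the four sides of a rectangle, such that only squares can be tiled. The tilings of the square of side $\ell+1$ correspond bijectively to the accepting runs of length exactly $\ell$.

Add a horizontal border tile, a vertical border tile and a corner tile. Require that being a horizontal border or a corner is preserved along $H_1$ in both directions, and that being a vertical border or a corner is preserved likewise along $H_2$. Let the side lists govern adjacency between borders and old tiles. Finally, make one copy of each tile for each parity, except that the corner has only parity 0.

Consider a flat configuration with one corner on which $h_1,h_2$ act transitively. Placing the corner at the origin identifies the cells with $\mathbb Z^2/\Lambda$, for a lattice $\Lambda$ of finite index. In the lifted tiling of the plane, the corners are the points of $\Lambda$. They are also the crossings of the border rows and the border columns. Hence $\Lambda=p\mathbb Z\times p'\mathbb Z$, where $p$ and $p'$ are even by parity. The cells off the border form a tiled $(p-1)\times(p'-1)$ rectangle, so $p=p'$.

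Conversely, every tiled square of odd side gives such a configuration, and the unique corner excludes nontrivial automorphisms. The number $b(N)$ of these transitive configurations on $[N]$ therefore satisfies $b(N)=N!\,\mathrm{acc}(k)$ for $N=(\ell(k)+2)^2$. Splitting off the orbit of the corner gives
$$
a_1(N)=\sum_{m=1}^N\binom Nm\, b(m)\,a_0(N-m),\qquad a_0(0)=1,
$$
from which $b$ is recovered in polynomial time. ∎

In both reductions, a node called an *$i$-link* represents a pair $(x,h_ix)$. Its color is a triple $(i,\tau,\tau')$ with $(\tau,\tau')\in H_i$, and its parity is that of $\tau$.

**Proposition 8.** *For every tile system and every $j$, there are C² sentences $\Sigma$, $\mathit{Err}$ and $\mathit{Off}$ about colored DAGs, of rank at most three, such that for all $2\le d\le\infty$ and $N\ge1$,*
$$
\frac{(4N)!}{N!}\,a_j(N)=\mathrm{comp}_d(\Sigma,4N)-\mathrm{comp}_d(\Sigma\wedge\mathit{Err},4N)=\mathrm{ident}_d(\Sigma\wedge(\mathit{Off}\vee\mathit{Err}),4N).
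$$

*Proof.* Besides the link colors, use colors $P_\tau$ and $Q_\tau$ for $\tau\in T$. The sentence $\Sigma$ has rank two and says:

- every node has exactly one color;
- a $P_\tau$-node has exactly one neighbor that is not a link, this neighbor is a $Q_\tau$-node, and symmetrically;
- a link of color $(i,\tau,\tau')$ has no child and exactly two parents, of colors $P_\tau$ and $Q_{\tau'}$;
- for $i=1,2$, every $P$-node and every $Q$-node has exactly one child that is an $i$-link;
- exactly $j$ of the $P$-nodes carry a corner tile.

Call an adjacent $P$–$Q$ pair a cell. Each $i$-link sends the cell of its $P$-parent to the cell of its $Q$-parent, and this defines a configuration. A model with $N$ cells has $4N$ nodes and indegree at most two.

The two parents of a link have different parities, so they form an immorality with it. There are no other immoralities. Hence the class of a model consists of the $2^N$ ways to orient the edges inside the cells, and all its members satisfy $\Sigma$. A class with numbered cells amounts to a configuration on $[N]$ and a bijection $[N]\times[4]\to[4N]$. So exactly $(4N)!\,a_j(N)/N!$ classes encode flat configurations.

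Say that a cell is *on* if its edge points from $Q$ to $P$. At either of its nodes this is expressed by
$$
\mathit{on}(y):=P(y)\leftrightarrow\exists x\,R(x,y),
$$
where $P$ abbreviates $\bigvee_\tau P_\tau$. Let $\mathit{Off}$ say that no cell is on. For each parity $\gamma$, define the sentence of rank three
$$
L_{i,\gamma}:=\exists x\,\big(x\text{ is an $i$-link of parity }\gamma\ \wedge\ \forall y\,(R(y,x)\to\mathit{on}(y))\big).
$$
Let $\mathit{Err}$ say that exactly one cell $x_\gamma$ of each parity $\gamma$ is on, and that
$$
\bigvee_\gamma\ \big(L_{1,\gamma}\wedge L_{2,\gamma}\wedge L_{2,\gamma+e_1}\wedge\neg L_{1,\gamma+e_2}\big).
$$
Here $L_{i,\gamma}$ means $h_ix_\gamma=x_{\gamma+e_i}$, so the disjunct for $\gamma$ implies $h_2h_1x_\gamma\ne h_1h_2x_\gamma$. Conversely, if $h_2h_1x\ne h_1h_2x$, then turning on exactly $x$, $h_1x$, $h_2x$ and $h_2h_1x$ satisfies $\mathit{Err}$.

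Thus a class encodes a flat configuration exactly when no member satisfies $\mathit{Err}$. This is the first equality. Every class has exactly one member satisfying $\mathit{Off}$, and that member violates $\mathit{Err}$. This gives the second. ∎

At rank two, a link cannot see the states of its parents. The next reduction uses one large chain component instead, in which the absence of immoralities tests whether one neighborhood contains another.

**Proposition 9.** *For every tile system and every $j$, there are C² sentences $\Phi_1,\dots,\Phi_4$ about colored DAGs, of rank two, such that for all $N\ge8$,*
$$
\begin{aligned}
\mathrm{comp}_\infty(\Phi_1,4N)-\mathrm{comp}_\infty(\Phi_2,4N)&=\frac{(4N)!}{N!}\,a_j(N),\\
\mathrm{ident}_\infty(\Phi_3,5N)-\mathrm{ident}_\infty(\Phi_4,5N)&=(5N)!\,a_j(N).
\end{aligned}
$$

*Proof.* There are four sorts of nodes: cells, colored by tiles; links; *faces*, colored by parities; and *rulers*, which have a single color. Write $X_\gamma$ for the set of cells of parity $\gamma$, and $\mathrm{nb}(v)$ for the set of neighbors of $v$. Let $\Sigma$ say:

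- every node has exactly one color, there are at least 8 cells, and exactly $j$ of them are corners;
- the cells are pairwise adjacent, and the other nodes are pairwise nonadjacent;
- a link of color $(i,\tau,\tau')$ and parity $\gamma$ has exactly one neighbor in $X_\gamma$, its *tail*, which has tile $\tau$; it has exactly one non-neighbor in $X_{\gamma+e_i}$, its *head*, which has tile $\tau'$; and it is adjacent to all cells of the other two parities;
- for $i=1,2$, every cell is the tail of exactly one $i$-link and the head of exactly one $i$-link;
- every face has exactly one neighbor of each parity, and every cell of $X_\gamma$ is adjacent to exactly one face of color $\gamma$, called *its* face.

Being the tail or the head of a link is a quantifier-free condition on colors and adjacency, so $\Sigma$ has rank two. Since it mentions only colors and the skeleton, it holds in all members of a class or in none. We consider only classes in which it holds.

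With $N$ cells there are $2N$ links and $N$ faces, and the links define a configuration. As $h_i$ maps $X_\gamma$ onto $X_{\gamma+e_i}$, each $X_\gamma$ has $N/4$ cells. A link thus has $3N/4\ge6$ neighbors, while a face has 4.

*Defects.* Call a face of color $\gamma$ *related* to the 1-links of parities $\gamma$ and $\gamma+e_2$, and to the 2-links of parities $\gamma$ and $\gamma+e_1$. A *defect* is a face $f$ and a related link $v$ with $\mathrm{nb}(f)\subseteq\mathrm{nb}(v)$. For the $i$-link $v$ with tail $x$, this inclusion holds exactly when $x\in\mathrm{nb}(f)$ and $h_ix\notin\mathrm{nb}(f)$.

So there is no defect exactly when the face of each cell $x$ is adjacent to all of $x$, $h_1x$, $h_2x$, $h_2h_1x$ and $h_1h_2x$. The last two cells have the same parity, so they must then be equal. Hence a flat configuration has exactly one choice of faces without defects, and other configurations have none.

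*Members.* Define three sentences of rank two:

- $\mathit{Base}$: every node other than a cell is a sink;
- $\mathit{Err}$: for some related face color and link color, a face of the first color has a child and a link of the second color has a child;
- $\mathit{Ord}$: faces and links are sinks, every ruler has exactly one child, and every cell has exactly one ruler as a parent.

A DAG satisfying $\mathit{Base}$ has no immorality. Consider now a class without immoralities. In each member, $R$ orders the cells linearly. If a non-cell $v$ has a child, then by acyclicity its last neighbor $x$ is a child. Every earlier cell is also a parent of $x$, and so is adjacent to $v$. Therefore $\mathrm{nb}(v)$ is an initial segment of the order.

Conversely, take any linear order on the cells and any set $U$ of non-cells whose neighborhoods are distinct nonempty initial segments. Insert each $v\in U$ just before its last neighbor, put the other non-cells at the end, and direct all edges forward. The parents of every node form a clique, so this orientation is moral. With $U=\emptyset$ it shows that every skeleton allowed by $\Sigma$ has a class without immoralities, which is necessarily unique. In that class:

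1. At least two members satisfy $\mathit{Base}$, since any order of the cells can be used.
2. If there is no defect, no member satisfies $\mathit{Err}$. Indeed, two initial segments are nested, and the one belonging to the face is shorter. If there is a defect $(f,v)$, at least two members satisfy $\mathit{Err}$: take $U=\{f,v\}$ and vary the order inside $\mathrm{nb}(f)$.
3. Some member satisfies $\mathit{Ord}$ exactly when the neighborhoods of the rulers are the $N$ nonempty initial segments of a linear order, each occurring once. That member is unique, because the segments determine the order and the child of each ruler.

*Counting.* Let $\Sigma'$ be $\Sigma$ together with "there is no ruler", and put
$$
\Phi_1=\Sigma'\wedge(\mathit{Err}\vee\mathit{Base}),\qquad \Phi_2=\Sigma'\wedge\mathit{Err}.
$$
The first difference counts the classes with a member satisfying $\mathit{Base}$ and none satisfying $\mathit{Err}$. By facts 1 and 2, these are the classes with no immorality and no defect. As in Proposition 8, there are $(4N)!\,a_j(N)/N!$ of them.

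Next put
$$
\Phi_3=\Sigma\wedge(\mathit{Ord}\vee\mathit{Err}),\qquad \Phi_4=\Sigma\wedge(\mathit{Ord}\vee\mathit{Err}\vee\mathit{Base}).
$$
A class with an immorality has no member satisfying $\mathit{Base}$, so it cancels in the second difference. A class without immoralities is never identified by $\Phi_4$, by fact 1. By facts 2 and 3, it is identified by $\Phi_3$ exactly when it has no defect and its rulers encode a linear order.

Such a class on $5N$ nodes has $N$ cells. With its cells numbered, it amounts to a flat configuration on $[N]$, a linear order on $[N]$, and a bijection $[N]\times[5]\to[5N]$. Dividing by the $N!$ numberings gives $(5N)!\,a_j(N)$. ∎

These reductions query several sentences. The next proposition merges them into one.

**Proposition 10.** *Let $\Phi_1,\dots,\Phi_p$ be C² sentences over one vocabulary, of rank at most $r$, where $r\ge2$. There is a C² sentence $\Phi$ of rank at most $r$, using two more unary predicates, such that for every $d\ge1$ and every $i$, the function $\mathrm{comp}_d(\Phi_i,\cdot)$ reduces to $\mathrm{comp}_d(\Phi,\cdot)$. The same holds for $\mathrm{ident}_d$.*

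*Proof.* The new predicates mark disjoint sets of *leaves* and *isolated nodes*, and the remaining nodes form the *core*. Let $\Phi$ say:

- every leaf has exactly one parent, which is in the core, and every core node has exactly $p-1$ leaves as children;
- no other atom of the old vocabulary involving a node outside the core is true;
- for some $i\in[p]$, there are exactly $i-1$ isolated nodes and $\Phi_i$ holds in the core.

Relativizing to the core does not change the rank. A model on $n'=pn+i-1$ nodes has $n$ core nodes and $i-1$ isolated ones. The leaves create no immorality. So two models are equivalent exactly when they agree outside the core and their cores are equivalent. Both counts for $\Phi$ at $n'$ therefore equal those for $\Phi_i$ at $n$, multiplied by $n'!\big/\big(n!\,((p-1)!)^n\,(i-1)!\big)$. ∎

**Theorem 4.** *Let $r\ge2$ and $d\in\{1,2,\dots,\infty\}$, and consider C² sentences $\Phi$ of rank at most $r$ about colored DAGs.*

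1. *If $d=1$, or if $r=2$ and $d<\infty$, then $\mathrm{comp}_d(\Phi,n)$ and $\mathrm{ident}_d(\Phi,n)$ can be computed in time polynomial in $n$, for every $\Phi$ and all weights.*
2. *In every other case, each of the two counts is $\#P_1$-hard for some fixed $\Phi$ with unit weights.*

*If further binary predicates are allowed, the only change is that the case $d=1$, $r\ge3$ becomes hard.*

*Proof.* The polynomial cases follow from Theorem 2. For hardness, take the tile system of Proposition 7 and $j=0,1$. Use Proposition 8 if $r\ge3$ and $d\ge2$, and Proposition 9 if $d=\infty$. The values $a_j(N)$ with $N<8$ are constants. Then apply Proposition 10.

For the last claim, store the arrows into the links of Proposition 8 in a second binary predicate. Then $R$ is an oriented matching, each class still consists of its $2^N$ orientations, and the same proof applies. ∎

**Corollary 1.** *For $d\ge2$, it is undecidable whether a given C² sentence of rank three identifies at least one nonempty colored DAG of indegree at most $d$.*

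*Proof.* It is undecidable whether a finite set of Wang tiles has a doubly periodic tiling of the plane (Gurevich and Koryakov 1972). Make a copy of each tile for each parity, and declare no corners. A nonempty flat configuration exists exactly when a doubly periodic tiling does, since periods can be doubled. Apply Proposition 8 with $j=0$. ∎

## 6 Counting Identified DAGs with Outdegree at Most One

We return to $\Phi=\forall x\,\exists^{\le1}y\,R(x,y)$, with no other predicate and no indegree bound. This special case can be solved directly. The models are the $(n+1)^{n-1}$ forests in which each tree is directed towards a root. Their exponential generating function is $e^{Y(x)}$, where $Y(x)=\sum_{n\ge1}n^{n-1}x^n/n!$.

Moving the root of a tree changes the parent set of every node on the path between the old and the new root. In a forest, the immoralities determine every parent set of size at least two. So the move preserves the class exactly when every node of that path has at most one parent, both before and after. This means that the whole tree is a directed path, which is reversed.

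Directed paths with at least two nodes have generating function $x^2/(1-x)$. The identified and the compatible classes thus have generating functions
$$
\exp\Big(Y(x)-\frac{x^2}{1-x}\Big)\qquad\text{and}\qquad\exp\Big(Y(x)-\frac{x^2}{2(1-x)}\Big).
$$
By Proposition 2, a model is essential exactly when no node has a source as its only parent. The essential models therefore have generating function $e^{U(x)}$, where $U=x(e^U-x)$.

| $n$ | models | compatible classes | identified DAGs | essential models |
|---|---|---|---|---|
| 2 | 3 | 2 | 1 | 1 |
| 3 | 16 | 10 | 4 | 4 |
| 4 | 125 | 86 | 53 | 29 |
| 5 | 1296 | 971 | 736 | 256 |
| 6 | 16807 | 13282 | 10837 | 2797 |

*Table 1: Counts for the constraint that every node has at most one child.*

The coefficients $y_n$ of $e^{Y}$ satisfy $y_{n-1}/y_n\to1/e$, and $\exp(-x^2/(1-x))$ is analytic for $|x|<1$. In this situation, multiplying by the analytic factor asymptotically multiplies the coefficients by its value at $1/e$ (Bender 1974, Theorem 2). The fraction of models that are identified therefore tends to
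$$
\exp\Big(-\frac1{e^2-e}\Big)\approx0.807.
$$
On the other hand, $\frac25\big(e^{3/5}-\frac25\big)<\frac35$, so induction on the height of the trees gives $U(2/5)\le3/5$. Since $2/5>1/e$, the fraction of models that are essential decays exponentially.

## 7 Conclusion

We have classified, by quantifier rank and indegree, the complexity of counting the MECs that are compatible with a C² sentence or identified by it. Both counts are polynomial for rank two and bounded indegree, and relaxing either restriction makes them hard once the indegree can exceed one. For a uniformly random model of any C² sentence with bounded indegree, every fixed moment of the number of equivalent models is computable in polynomial time (Theorem 3). The probability that this number is one can nevertheless be $\#P_1$-hard to compute (Theorem 4).

The degrees of our polynomials grow with the number of MSO types, so the algorithms are not practical as they stand. Smaller state spaces for common kinds of background knowledge would be useful. We also leave open whether the hard cases remain hard without colors.

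## References

- Andersson, S. A.; Madigan, D.; Perlman, M. D. 1997. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25.
- Beame, P.; Van den Broeck, G.; Gribkoff, E.; Suciu, D. 2015. Symmetric weighted first-order model counting. *PODS*.
- Bender, E. A. 1974. Asymptotic methods in enumeration. *SIAM Review* 16.
- Bizzaro, D.; Serafini, L.; Malhotra, S. 2024. Towards counting Markov equivalence classes with logical constraints. arXiv preprint.
- Brouillard, P.; Taslakian, P.; Lacoste, A.; Lachapelle, S.; Drouin, A. 2022. Typing assumptions improve identification in causal discovery. *CLeaR*.
- Castellví, J.; Drmota, M.; Noy, M.; Requilé, C. 2024. Chordal graphs with bounded tree-width. *Advances in Applied Mathematics*.
- Courcelle, B.; Engelfriet, J. 2012. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press.
- Gillispie, S. B. 2006. Formulas for counting acyclic digraph Markov equivalence classes. *Journal of Statistical Planning and Inference* 136.
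- Gurevich, Y.; Koryakov, I. 1972. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13.
- He, Y.; Jia, J.; Yu, B. 2015. Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs. *JMLR* 16.
- Hébert-Johnson, Ú.; Lokshtanov, D.; Vigoda, E. 2023. Counting and sampling labeled chordal graphs in polynomial time. *ESA*.
- Jeandel, E.; Vanier, P. 2015. Characterizations of periods of multi-dimensional shifts. *Ergodic Theory and Dynamical Systems* 35.
- Kuang, Q.; Kůla, V.; Kuželka, O.; Wang, Y.; Wang, Y. 2025. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515.
- Kuželka, O. 2021. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *JAIR* 70.
- Lewis, H. R.; Papadimitriou, C. H. 1998. *Elements of the Theory of Computation*, 2nd edition. Prentice Hall.
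- Malhotra, S.; Bizzaro, D.; Serafini, L. 2023. Lifted inference beyond first-order logic. arXiv preprint.
- Meek, C. 1995. Causal inference and causal explanation with background knowledge. *UAI*.
- Steinsky, B. 2003. Enumeration of labelled chain graphs and labelled essential directed acyclic graphs. *Discrete Mathematics* 270.
- Steinsky, B. 2013. Enumeration of labelled essential graphs. *Ars Combinatoria* 111.
- Valiant, L. G. 1979. The complexity of enumeration and reliability problems. *SIAM Journal on Computing* 8.
- Verma, T.; Pearl, J. 1990. Equivalence and synthesis of causal models. *UAI*.
- Wienöbst, M.; Bannach, M.; Liśkiewicz, M. 2023. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *JMLR* 24.
- Zhang, T. 2026. Identifiability of node attributes and unlabeled functional partitions under Markov equivalence. arXiv:2612.08179.
- Zou, K.; Wang, Y.; Chang, Y.; Wang, Y.; Kuželka, O. 2026. Exact counting and sampling of labeled graphs of bounded treewidth with MSO properties. arXiv:2612.00871.
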